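# Multi-modal Brain Signal Reconstruction with a Quadratic Prior: Generic Geometric Convergence, and When BRAINZOOM Jams

Claude

*Autonomous unpublished manuscript*

## Abstract

Where does an alternating method for fusing fMRI and MEG end up, and how fast? Fu et al. stated that the limit points of their algorithm BRAINZOOM are stationary, with rate $O(1/r)$ after $r$ iterations. We prove the following for nonnegative, overlapping hemodynamic responses.

*(a)* Whenever the iteration is defined, its images converge, even if the learned MEG gain is unbounded.

*(b)* With a quadratic prior and at least nine sensors, for almost every lead field, data set and start, the iteration converges **geometrically to a strict local minimizer**, unless the limiting image is invisible to MEG.

*(c)* That exception occurs. With fewer sensors than voxels, for almost every instance there is an open set of starts on which the gradient stays bounded away from zero. The $O(1/r)$ claim is therefore false in general.

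*(d)* In the setting of (b), with no more sensors than voxels, small gradient steps in an angular parametrization of the gain converge geometrically from almost every start. The limit is a strict local minimizer or the zero image.

## 1 Introduction

MEG resolves brain activity well in time, and fMRI resolves it well in space. BRAINZOOM [1] combines the two by minimizing a nonconvex cost over an image $Z$, a copy $W$ of that image, and a gain $\tau$. Theorem 1 of [1] states that limit points are stationary and that a squared-gradient measure falls at rate $O(1/r)$.

Stationarity says little here, since $(Z,W,\tau)=(0,0,0)$ is stationary for every data set. General theory does not supply much more. Its convergence theorems need bounded iterates, but the cost does not control $\tau$. Its linear rates need a nondegeneracy condition, which is usually obtained by randomly perturbing the cost in every direction. Measurement noise perturbs far fewer directions: the experiment in [1] has about $10^6$ measurements and $10^7$ unknowns.

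We make the following contributions, under Assumption (A) of Section 3.1.

- **Geometric rate.** Take the quadratic prior, which performed best in [1], and at least nine sensors. For almost every instance, every stationary point is a strict saddle or has a positive definite Hessian. The unmodified algorithm then converges geometrically from almost every start, unless its limit is invisible to MEG.
- **Convergence without a bounded gain.** For every exponent $0<p\le2$, the images have finite length. From almost every start, a limit visible to MEG is second-order stationary.
- **A counterexample and a repair.** We show that the $O(1/r)$ claim fails on an open set of starts, and give a variant that removes this failure in the generic quadratic case.

| Property | Stated in [1] | Łojasiewicz theory [3–6] | This paper, $p=2$, generic |
|---|---|---|---|
| Convergence of the images | no claim | if all variables are bounded | yes |
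| Type of limit | stationary | stationary | strict local minimizer* |
| Rate | $O(1/r)$ | set by an unknown exponent | geometric* |

Table 1: Comparison of guarantees. *Apart from the exceptional limits specified in Theorems 1 and 3.

## 2 Background and Related Work

**Block descent:** The analysis in [1] rests on successive upper-bound minimization [2]. Łojasiewicz arguments give convergence of bounded sequences, with a rate that depends on an exponent [3–6]. The block results also require step sizes bounded away from zero, which BRAINZOOM can violate. We eliminate $\tau$, as in variable projection [19], and use Kurdyka's inequality on an open set [7].

**Worst-case rates:** Under higher-order smoothness, first-order methods reach gradient norm $\delta$ in $\tilde O(\delta^{-5/3})$ steps [15], and this exponent is optimal [16]. Those bounds are uniform over a class of functions. Ours give $O(\log(1/\delta))$ steps, with a constant that depends on the instance and the start.

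**Saddle avoidance:** We follow the scheme of Lee et al. [8], in the null-set formulation of Muşat and Boumal [9]; see also [10]. BRAINZOOM needs a separate verification, because its step sizes are nonsmooth functions of the iterate.

**Generic nondegeneracy:** Nondegeneracy is known after a generic linear term [11] or a generic diagonal quadratic term [12] is added to the cost. Durand and Nikolova [13] perturb only the data, for an injective linear forward map. Hu and Ye [14] obtain generic linear convergence for least squares over varieties, with a target that is generic in the whole residual space.

In our problem the forward map is nonlinear and underdetermined, and the targets of the splitting and prior terms are fixed at zero. The new ingredient is Lemma 3, which bounds the dimension of the low-rank solutions of a grid equation. The use of unique continuation to verify transversality goes back to Uhlenbeck [17]. Counting an incidence set through its two projections is standard; our count resembles the one for geometric rank [18].

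## 3 Proposed Method

### 3.1 Notations & Modeling Assumptions

There are $n\ge3$ voxels, $\ell\ge3$ time ticks, $m$ sensors and $k$ fMRI samples. Thus $Z,W\in\mathbb R^{n\times\ell}$, the lead field is $T_t\in\mathbb R^{m\times n}\setminus\{0\}$, and the hemodynamic operator is $T_s\in\mathbb R^{\ell\times k}$. The measurements are $X_t\in\mathbb R^{m\times\ell}$ and $X_s\in\mathbb R^{n\times k}$.

We write $*$ for the entrywise product, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Let $\lambda_s,\lambda_t$ be the squared spectral norms of $T_s,T_t$. We assume throughout:

**(A)** $T_s$ is entrywise nonnegative, and each of its rows has squared norm less than $\lambda_s$.

A nonzero nonnegative matrix satisfies (A) if every nonzero row overlaps another row. This is the situation for a sampled convolution with a long nonnegative response, such as the Gamma response of [1]. Assumption (A) forces at least two nonzero rows.

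"Almost every" refers to Lebesgue measure. A stationary point is a *strict saddle* if its Hessian has a negative eigenvalue. It is a *nondegenerate minimizer* if its Hessian is positive definite; such a point is a strict local minimizer.

### 3.2 Problem formulation

Fix $\mu,\rho,\epsilon>0$ and $0<p\le2$. Problem (3.7) of [1] is to minimize

$$f(Z,W,\tau)=\|X_t-\tau T_tZ\|^2+h(Z,W),$$

$$h(Z,W)=\|X_s-(Z*W)T_s\|^2+\mu\|Z-W\|^2+\rho\big(\|H_sZ\|_{p,\epsilon}^p+\|ZH_t\|_{p,\epsilon}^p\big).$$

Here $\|A\|_{p,\epsilon}^p=\sum_{ij}(A_{ij}^2+\epsilon)^{p/2}$. The matrices $H_s$ and $H_t^T$ take differences of order $q\in\{1,2\}$, with stencil $(1,-1)$ or $(-1,2,-1)$. The *quadratic prior* is the case $p=2$.

### 3.3 The two methods

BRAINZOOM is the iteration

$$
\begin{aligned}
\tau^{r+1}&=\tau(Z^r):=\langle X_t,T_tZ^r\rangle/\|T_tZ^r\|^2,\\
W^{r+1}&=W^r-\alpha_r\nabla_Wf(Z^r,W^r,\tau^{r+1}),\\
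Z^{r+1}&=Z^r-\beta_r\nabla_Zf(Z^r,W^{r+1},\tau^{r+1}),
\end{aligned}\tag{3.1}
$$

with step sizes

$$
\begin{aligned}
1/(2\alpha_r)&=\lambda_s\|Z^r\|_\infty^2+\mu,\\
1/(2\beta_r)&=(\tau^{r+1})^2\lambda_t+\lambda_s\|W^{r+1}\|_\infty^2+\mu+4^q\rho\,(\max D_s^2+\max D_t^2).
\end{aligned}
$$

Entrywise, $D_s^2=((H_sZ^r)^2+\epsilon)^{p/2-1}$ and $D_t^2=((Z^rH_t)^2+\epsilon)^{p/2-1}$. The factors of 2 appear because [1] displays half-gradients. We use the exact gradient of $f$, which restores the constant $\rho p/2$ omitted from the prior term in [1, (3.13)].

A start $(Z^0,W^0)$ is *admissible* if $T_tZ^r\ne0$ for all $r$. The optimality measure of [1] is

$$\phi^{(r)}=|\partial_\tau f(Z^r,W^r,\tau^r)|^2+\|\nabla_Wf(Z^r,W^r,\tau^{r+1})\|^2+\|\nabla_Zf(Z^r,W^{r+1},\tau^{r+1})\|^2.$$

Our variant lets the gain pass through infinity. Let $P$ be the orthogonal projector onto the row space of $T_t$, and put

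$$Z=(I-P)U+\cos\theta\,PU,\qquad \tau=\tan\theta,$$

$$F(U,W,\theta)=\|X_t-\sin\theta\,T_tU\|^2+h(Z,W).$$

Where $\cos\theta\ne0$, this is a local change of variables and $F=f$. Moreover, $F$ is analytic everywhere. The *angular method* is

$$(U,W,\theta)\leftarrow(U,W,\theta)-\gamma\nabla F(U,W,\theta).\tag{3.2}$$

Once an orthonormal basis of the row space is stored, applying $P$ costs $O(mn\ell)$, as does applying $T_t$.

### 3.4 Convergence Properties

**Theorem 1.** *Assume (A), and run (3.1).*

*1) From every admissible start, $(Z^r,W^r)$ has finite length and converges to some $(Z^\star,W^\star)$. If $T_tZ^\star\ne0$, then $x^r=(Z^r,W^r,\tau^r)$ converges to a stationary point $x^\star$ of $f$, and $\min_{1\le j\le r}\phi^{(j)}=o(1/r^2)$.*

*2) Almost every start is admissible and satisfies $T_tZ^\star=0$ or $\nabla^2f(x^\star)\succeq0$.*

*3) Let $p=2$ and $m\ge9$. For almost every $(T_t,X_t,X_s)$ and almost every start, either $T_tZ^\star=0$, or $x^\star$ is a nondegenerate minimizer and there are $C>0$ and $\kappa<1$ such that*

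$$\|x^r-x^\star\|+|f(x^r)-f(x^\star)|+\phi^{(r)}\le C\kappa^r\qquad(r\ge1).$$

The alternative $T_tZ^\star=0$ cannot be removed.

**Theorem 2.** *Assume (A) and $m<n$. For every $p$, every $X_s$ and almost every $(T_t,X_t)$, there is a nonempty open set of admissible starts from which (3.1) satisfies*

$$T_tZ^\star=0,\qquad |\tau^r|=\Theta(r),\qquad \inf_r\phi^{(r)}>0.$$

**Theorem 3.** *Assume (A), $p=2$ and $9\le m\le n$. For almost every $(T_t,X_t,X_s)$ the following holds. Given a level $\bar f$, take any sufficiently small $\gamma>0$. From almost every start in $\{F\le\bar f\}$, iteration (3.2) converges geometrically to a nondegenerate minimizer of $F$. Furthermore, either*

*1) $(Z^r,W^r,\tau^r)$ converges geometrically to a nondegenerate minimizer of $f$, or*

*2) $(Z^r,W^r)\to(0,0)$ and $\cos\theta^r\to0$.*

*The second case is impossible if the initial cost is below $h(0,0)$.*

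The proofs are in Appendices B, C and D.

**Remark.** The rate proof in [1] divides by a minimum, over the iterations, of quantities controlled by the step sizes. In Theorem 2 we have $\beta_r=\Theta(r^{-2})$, so no positive lower bound exists. For (3.1), this jamming is excluded whenever the initial cost is below $\inf\{h(Z,W):T_tZ=0\}$, because the cost decreases and $h\le f$.

## 4 Conclusions

Under (A), with the quadratic prior and at least nine sensors, BRAINZOOM generically reaches a strict local minimizer at a geometric rate, unless its limit is invisible to MEG. That exception occurs on open sets of starts, and the angular method reduces it to the zero image when $m\le n$.

We do not bound $C$ or $\kappa$, and we do not claim global optimality. For $p<2$, the geometric rate remains open.

# Supplementary Materials

## A Step sizes and general tools

Below, $c$ and $C$ denote positive constants that may change from line to line. We use three published tools.

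- **Łojasiewicz inequality [7].** Let $u$ be a bounded $C^1$ function with subanalytic graph on a bounded open set. There are $c,\delta>0$ and $\vartheta\in(0,1)$ such that $\|\nabla u\|\ge c\,u^\vartheta$ wherever $0<u<\delta$. No continuity at the boundary is required.
- **Parametric Sard theorem [21].** If $0$ is a regular value of a smooth map $G(x,\pi)$, then it is a regular value of $G(\cdot,\pi)$ for almost every $\pi$.
- **Semialgebraic dimension [20].** A semialgebraic set is a finite union of smooth manifolds. Semialgebraic maps do not increase dimension, and injective ones preserve it. If the nonempty fibers of such a map have dimension $d$, the dimension of its domain is $d$ plus that of its image.

**Descent.** For fixed $Z$, the function $h$ is quadratic in $W$ with Hessian $2Q_Z$, where

$$Q_ZB=Z*\big((Z*B)T_sT_s^T\big)+\mu B,\qquad \mu I\preceq Q_Z\preceq(\lambda_s\|Z\|_\infty^2+\mu)I.\tag{A.1}$$

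Its minimizer $\widehat W(Z)$ is analytic in $Z$.

The upper bound in (A.1) is strict when the largest absolute entry of $Z$ is attained only once. Indeed, equality in

$$\|(Z*B)T_s\|^2\le\lambda_s\|Z*B\|^2\le\lambda_s\|Z\|_\infty^2\|B\|^2$$

would force $B$ to be supported on that entry. For $B\neq0$, (A) then makes the first inequality strict.

The function $t\mapsto(t+\epsilon)^{p/2}$ is concave, and $H_s,H_t$ have spectral norm at most $2^q$. Hence $f(\cdot,W^{r+1},\tau^{r+1})$ has a quadratic majorant, tangent at $Z^r$, whose Hessian is at most $I/\beta_r$.

On $\mathcal O=\{(Z,W):T_tZ\ne0\}$, define $g(Z,W)=\min_\tau f=f(Z,W,\tau(Z))$. Then $\nabla g=\nabla_{Z,W}f$ at $\tau(Z)$. Set

$$g_r=g(Z^r,W^r),\qquad a_r=\|\nabla_Wg(Z^r,W^r)\|,\qquad b_r=\|\nabla_Zg(Z^r,W^{r+1})\|.$$

The two majorizations give

$$g_r-g_{r+1}\ge\tfrac12\alpha_ra_r^2+\tfrac12\beta_rb_r^2.\tag{A.2}$$

**Lemma 1.** *The sublevel sets of $h$ are compact.*

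*Proof.* On a sublevel set, $Z-W$, $ZH_t$ and $(Z*W)T_s$ are bounded. Suppose $\|Z\|\to\infty$ there. Along a subsequence, $Z/\|Z\|$ and $W/\|Z\|$ tend to the same $Y\ne0$, with $YH_t=0$ and $(Y*Y)T_s=0$. By (A), at least two columns of $Y$ vanish. Each row of $Y$ is affine in time, so $Y=0$, a contradiction. ∎

Call a map *null-preserving* if preimages of null sets are null. By the inverse function theorem, an analytic map has this property if its Jacobian determinant is not identically zero on any component of its domain.

Call $\Psi$ *strictly differentiable* at $x^\star$, with derivative $J$, if the Lipschitz constant of $\Psi-J$ tends to zero on balls shrinking to $x^\star$. The next lemma adapts the argument of [8, 9] to such maps.

**Lemma 2.** *Let $u$ be analytic on an open subset of $\mathbb R^N$, and let $\Psi$ be a null-preserving map from that set to $\mathbb R^N$. Let $S$ be a set of stationary points of $u$. Suppose each $x^\star\in S$ is a fixed point at which $\Psi$ is strictly differentiable, and that near $x^\star$,*

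$$u(\Psi(x))\le u(x)-c\|\nabla u(x)\|^2.\tag{A.3}$$

*Then the starts whose orbits converge to a strict saddle in $S$ form a null set. An orbit converging to a nondegenerate minimizer in $S$ does so geometrically.*

*Proof.* Near a nondegenerate minimizer, $\|\nabla u\|^2\ge c(u-u(x^\star))\ge c'\|x-x^\star\|^2$. With (A.3), this proves the last assertion.

Let $x^\star$ be a strict saddle, and put $Q(\xi)=\frac12\langle\xi,\nabla^2u(x^\star)\xi\rangle$. Insert $x=x^\star+t\xi$ in (A.3), subtract $u(x^\star)$, divide by $t^2$ and let $t\to0$. This gives

$$Q(J\xi)\le Q(\xi)-c\|\nabla^2u(x^\star)\xi\|^2\le Q(\xi)-c'|Q(\xi)|.$$

If $Q(\xi)<0$, then $|Q(J^r\xi)|$ grows exponentially. Thus $J$ has an eigenvalue of modulus greater than one.

Split $\mathbb R^N=E_u\oplus E_c$ into the invariant subspaces for eigenvalues of modulus $>1$ and $\le1$. Choose norms and constants $a>b>1$ with $\|J\xi_u\|\ge a\|\xi_u\|$ and $\|J\xi_c\|\le b\|\xi_c\|$. Take a ball about $x^\star$ on which $\Psi-J$ is $\delta$-Lipschitz for the norm $\max(\|\xi_u\|,\|\xi_c\|)$, with $a-\delta>b+\delta$.

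Suppose two orbits stay in this ball and their difference satisfies $\|d_u\|>\|d_c\|$. This inequality then persists, and $\|d_u\|$ grows by a factor of at least $a-\delta$ per step, which is impossible. So the points whose orbits stay in the ball lie on a Lipschitz graph over a subset of $E_c$, a null set.

Countably many such balls cover the strict saddles in $S$. Taking all iterated preimages of these null sets finishes the proof. ∎

## B Proof of Theorem 1

We prove the first two claims separately. We then establish the landscape result needed for the third.

**Proposition 1.** *Claim 1 of Theorem 1 holds.*

*Proof.* By (A.2) and Lemma 1, $(Z^r,W^r)$ is bounded. Hence $\alpha_r\ge c$ and $\beta_r\le1/(2\mu)\le C\alpha_r$. We do not assume a lower bound on $\beta_r$.

The MEG term does not involve $W$, so its curvature does not enter the estimate

$$\|\nabla g(Z^r,W^r)\|\le a_r+b_r+C\|W^{r+1}-W^r\|\le C(a_r+b_r).\tag{B.1}$$

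Let $\Delta_r=g_r-\lim_jg_j$. If some $\Delta_r$ is zero, then $a_r=b_r=0$ and the sequence is constant from then on.

Otherwise, apply the Łojasiewicz inequality to $g-\lim_jg_j$ on the intersection of $\mathcal O$ with a large ball. This function is a bounded rational function plus the restriction of an analytic function, so the hypotheses hold. For large $r$ we get $a_r+b_r\ge c\Delta_r^\vartheta$. Also, by (A.2),

$$\beta_rb_r(a_r+b_r)\le C(\alpha_ra_r^2+\beta_rb_r^2)\le C(\Delta_r-\Delta_{r+1}).$$

By concavity of $t^{1-\vartheta}$,

$$\|Z^{r+1}-Z^r\|=\beta_rb_r\le C\frac{\Delta_r-\Delta_{r+1}}{\Delta_r^\vartheta}\le C\big(\Delta_r^{1-\vartheta}-\Delta_{r+1}^{1-\vartheta}\big).$$

Thus $Z^r$ has finite length.

Put $d_r=\|W^r-\widehat W(Z^r)\|$. By (A.1),

$$d_{r+1}\le(1-2\mu\alpha_r)d_r+C\|Z^{r+1}-Z^r\|,\qquad \|W^{r+1}-W^r\|\le d_r.$$

Hence $\sum d_r<\infty$, and $W^r$ has finite length too.

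Suppose $T_tZ^\star\ne0$. Then $\tau(\cdot)$ is smooth near $Z^\star$, so $\tau^r$ has finite length and $\beta_r\ge c$. It follows that $\sum(a_r+b_r)<\infty$. Since

$$|\partial_\tau f(Z^r,W^r,\tau^r)|=2\|T_tZ^r\|^2|\tau^r-\tau^{r+1}|,$$

we obtain $\sum_r\sqrt{\phi^{(r)}}<\infty$. The limit is therefore stationary, and

$$r\min_{1\le j\le r}\sqrt{\phi^{(j)}}\le2\sum_{j>r/2}\sqrt{\phi^{(j)}}\to0.\qquad∎$$

**Proposition 2.** *The iteration map $\Psi$ of (3.1) on $\mathcal O$ satisfies Lemma 2, with $u=g$ and $S$ the set of all its stationary points. Consequently, Claim 2 holds.*

*Proof.* Each half-step subtracts a locally Lipschitz step size times a partial gradient of $g$. At a stationary point that gradient vanishes, so both half-steps, and their composition, are strictly differentiable. Inequality (A.3) follows locally from (A.2) and (B.1).

It remains to show that both half-steps are null-preserving. By Fubini's theorem, we may fix the block that is not updated and assume its entries have distinct absolute values.

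The $W$-step is affine with linear part $I-2\alpha Q_Z$. This is invertible by the strict form of (A.1).

For the $Z$-step, fix the indices attaining $\max D_s^2$ and $\max D_t^2$. This gives finitely many analytic maps on $\{T_tZ\ne0\}$, one of which agrees with the step at each point. Each component of this set is an open cone. It therefore contains a ray $Z=tY$, $t>0$, for which all entries of $H_sY$ and $YH_t$ are nonzero.

Let $t\to\infty$ along this ray. The minimized MEG term is homogeneous of degree zero, so its Hessian tends to zero. Also $\tau^2=O(t^{-2})$, $\nabla(\tau^2)=O(t^{-3})$ and $\nabla_Zg=O(t)$.

If $p<2$, the Hessian of the prior and the entries of $D_s^2,D_t^2$ are $O(t^{p-2})$. The derivatives of those entries are $O(t^{p-3})$. So the Jacobian of each of the maps tends to

$$I-\frac{Q_W}{\lambda_s\|W\|_\infty^2+\mu}.$$

If $p=2$, the entries of $D_s^2,D_t^2$ equal one, and the limit is

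$$I-\frac{Q_W+\rho K}{\lambda_s\|W\|_\infty^2+\mu+2\cdot4^q\rho},\qquad KY:=H_s^TH_sY+YH_tH_t^T.$$

Both limits are positive definite, by the strict form of (A.1) and $K\preceq2\cdot4^qI$. Thus $\Psi$ is null-preserving.

The set $\{T_tZ=0\}$ is null, so almost every start is admissible. Finally, at a stationary point in $\mathcal O$, the matrix $\nabla^2g$ is the Schur complement in $\nabla^2f$ of $\partial_\tau^2f>0$. The two functions therefore have corresponding strict saddles and nondegenerate minimizers. Lemma 2 gives Claim 2. ∎

**The stationarity equations for $p=2$.** Put

$$R_t=\tau T_tZ-X_t,\qquad R_s=(Z*W)T_s-X_s,\qquad \Lambda=R_sT_s^T,$$

and define the symmetric operator

$$\mathcal LY=\rho KY+(2\Lambda-\Lambda*\Lambda/\mu)*Y.$$

With $T_s,\mu,\rho$ fixed, $\mathcal L$ depends only on $R_s$, and does so polynomially. Eliminating $W$ from $\nabla f=0$ gives

$$W=Z-\Lambda*Z/\mu,\qquad \mathcal LZ+\tau T_t^TR_t=0,\qquad \langle R_t,T_tZ\rangle=0.\tag{B.2}$$

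Let $R_s=\eta\mathbf 1$, where $\mathbf 1$ is the all-ones matrix and $\eta>0$ is small. By (A), the potential $2\Lambda-\Lambda*\Lambda/\mu$ is nonnegative, and positive on at least two whole columns. If $\langle Y,\mathcal LY\rangle=0$, the rows of $Y$ are affine and vanish twice, so $Y=0$. Hence

$$\mathcal L\succ0\quad\text{for }R_s=\eta\mathbf 1.\tag{B.3}$$

In particular, $\{R_s:\det\mathcal L=0\}$ has dimension at most $nk-1$.

The next lemma is the key step. It shows that a low-rank element of $\ker\mathcal L$ is determined by a small corner.

**Lemma 3.** *Fix any $R_s$ and let $E=\ker\mathcal L$. A nonzero $Y\in E$ of rank $j$ has a nonzero entry in its first $q$ rows. It also has one in the block formed by its first $qj$ rows and first $q$ columns. If $m\ge9$, then*

$$\mathcal I=\{(T,Y):T\in\mathbb R^{m\times n},\ Y\in E\setminus\{0\},\ TY=0\}$$

*has dimension at most $mn-1$.*

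*Proof.* The matrices $K_s=H_s^TH_s$ and $K_t=H_tH_t^T$ have bandwidth $q$. Every entry on their $q$-th off-diagonals is nonzero.

Let $s$ be the least value of $i+t$ with $Y_{it}\ne0$, and take a nonzero entry $(i,t)$ on this antidiagonal. Suppose $i>q$. In the equation $(\mathcal LY)_{i-q,t}=0$, all entries on earlier antidiagonals vanish. What remains is

$$(K_s)_{i-q,i}Y_{it}+Y_{i-q,t+q}(K_t)_{t+q,t}=0,$$

where the second term is absent if $t+q>\ell$. Thus $t+q\le\ell$ and $Y_{i-q,t+q}\ne0$. Symmetrically, $t>q$ implies $i+q\le n$ and $Y_{i+q,t-q}\ne0$.

We obtain nonzero entries $(i_1,t_1),\dots,(i_N,t_N)$ on the antidiagonal, with

$$i_{a+1}=i_a+q,\qquad t_{a+1}=t_a-q,\qquad i_1\le q,\qquad t_N\le q.$$

The submatrix $(Y_{i_at_b})_{a,b}$ is triangular with nonzero diagonal, since $i_a+t_b<s$ for $a<b$. Hence $N\le j$ and $i_N\le qN\le qj$. This proves the assertions about entries.

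Two elements of $E$ of rank $j$ differ by an element of rank at most $2j$. If they agree on the first $2qj$ rows of the first $q$ columns, they are therefore equal. So the rank-$j$ elements of $E$ form a set of dimension at most $2q^2j\le8j$.

For each of them, the solutions $T$ of $TY=0$ form a space of dimension $m(n-j)$. Thus

$$\dim\mathcal I\le\max_{j\ge1}\{8j+m(n-j)\}\le mn-1.\qquad∎$$

**Lemma 4.** *For every $R_s$ and $m\ge9$, the set*

$$\mathcal S=\{(T,R,Z):\mathcal LZ+T^TR=0,\ \langle Z,\mathcal LZ\rangle=0\},$$

*where $T\in\mathbb R^{m\times n}$ and $R\in\mathbb R^{m\times\ell}$, has dimension at most $mn+m\ell-1$.*

*Proof.* Define $M_T(R,Z)=\mathcal LZ+T^TR$. The orthogonal complement of its range is $\{Y\in E:TY=0\}$. If this space has dimension $d(T)$, then $\dim\ker M_T=m\ell+d(T)$.

For $d\ge1$, Lemma 3 shows that $\{T:d(T)=d\}$ has dimension at most $mn-1-d$. These $T$ contribute at most $mn+m\ell-1$.

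On $\{d(T)=0\}$, the orthogonal projector $I-M_T^T(M_TM_T^T)^{-1}M_T$ onto $\ker M_T$ is rational in $T$. So the condition that $\langle Z,\mathcal LZ\rangle$ vanish identically on $\ker M_T$ is a system of rational equations in $T$.

This condition fails at the matrix $T_0$ consisting of the first three rows of the identity, padded with zero rows. Indeed, $d(T_0)=0$ by Lemma 3. If $Z$ is supported on the first row, then $\mathcal LZ$ is supported on the first three rows, so $(R,Z)\in\ker M_{T_0}$ for some $R$. On such $Z$ the quadratic form is not identically zero, because $K_t$ has a nonzero off-diagonal entry.

The condition therefore holds only on a set of $T$ of dimension at most $mn-1$, with fibers of dimension $m\ell$. For the remaining $T$, the fiber of $\mathcal S$ has dimension at most $m\ell-1$. ∎

**Lemma 5.** *Let $\mathcal C$ be semialgebraic, and let $\Gamma$ be a polynomial map into $\mathbb R^{m\times\ell}$ with no zeros on $\mathcal C$. For almost every $X$, each zero of $\langle\Gamma,X\rangle$ in $\mathcal C$ lies on a smooth curve in $\mathcal C$ along which $\langle\Gamma,X\rangle$ has nonzero derivative at that point.*

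*Proof.* Write $\mathcal C$ as a finite union of smooth manifolds. On each, $(x,X)\mapsto\langle\Gamma(x),X\rangle$ is a submersion. Apply the parametric Sard theorem. ∎

We will also use the following fact about a symmetric matrix $H$:

$$\langle\xi,H\xi\rangle=0\ \text{ and }\ H\xi\ne0\quad\Longrightarrow\quad H\text{ has a negative eigenvalue}.\tag{B.4}$$

**Proposition 3.** *Let $p=2$ and $m\ge9$. For almost every $(T_t,X_t,X_s)$, every stationary point of $f$ is a strict saddle or a nondegenerate minimizer.*

*Proof.* There are four cases. All exceptional sets are semialgebraic, so Fubini's theorem lets us fix some of the data in each case.

*Case 1: $\tau\ne0$ and $\mathcal L$ is singular.* Put $T=\tau T_t$. By (B.2), $(T,R_t,Z)\in\mathcal S$. By (B.3) and Lemma 4, all possible tuples $(R_s,T,R_t,Z,\tau)$ form a set of dimension at most

$$(nk-1)+(mn+m\ell-1)+1=nk+mn+m\ell-1.$$

Such a tuple determines $W$ through (B.2). It then determines the data:

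$$T_t=T/\tau,\qquad X_t=TZ-R_t,\qquad X_s=(Z*W)T_s-R_s.$$

The data space has dimension $nk+mn+m\ell$. Hence this case does not occur for almost every instance.

*Case 2: $\tau\ne0$, $T_tZ\ne0$ and $\mathcal L$ is invertible.* Fix $T_t$. These conditions define an open set of $(Z,W,\tau,X_t,X_s)$. We show that $0$ is a regular value of $\nabla f$ on this set.

At a zero, let $\xi=(A,B,\sigma)$ be orthogonal to the range of the differential. Varying $X_t$ and $X_s$ gives

$$T_t(\tau A+\sigma Z)=0,\qquad (A*W+Z*B)T_s=0.\tag{B.5}$$

So both residuals have zero derivative along $\xi$. Varying $(Z,W,\tau)$ gives $\nabla^2f\,\xi=0$. In view of (B.5), the $W$ and $Z$ components of this equation become

$$B=A-\Lambda*A/\mu,\qquad \mathcal LA+\sigma T_t^TR_t=0.$$

Comparing with (B.2) and inverting $\mathcal L$ yields $A=\sigma Z/\tau$. Now (B.5) gives $2\sigma T_tZ=0$, so $\sigma=0$ and $\xi=0$.

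By the parametric Sard theorem, for almost every $(X_t,X_s)$ the Hessian is invertible at all stationary points of this type.

*Case 3: $\tau=0$ and $T_tZ\ne0$.* Fix $T_t$ and $X_s$. The point $(Z,W)$ belongs to $\mathcal C=\{\nabla h=0,\ T_tZ\ne0\}$, which does not depend on $X_t$. On $\mathcal C\times\{0\}$ we have

$$\nabla f=(0,0,-2\langle T_tZ,X_t\rangle).$$

Apply Lemma 5 with $\Gamma=T_tZ$. For almost every $X_t$, each stationary point of this type has a tangent vector $\xi=(A,B,0)$ with $\nabla^2f\,\xi=(0,0,\nu)$ and $\nu\ne0$. By (B.4), it is a strict saddle.

*Case 4: $T_tZ=0$.* Here $\partial_\tau^2f=0$ and $\partial_\tau\nabla_Zf=-2T_t^TX_t$. The latter is nonzero for almost every instance, so (B.4) gives a strict saddle. ∎

*Proof of Claim 3.* By Claim 2 and Proposition 3, for almost every instance and start, either $T_tZ^\star=0$ or $x^\star$ is a nondegenerate minimizer. In the second case, Proposition 2 and Lemma 2 give geometric convergence of $(Z^r,W^r)$. The bounds on $\tau^r$, $f$ and $\phi^{(r)}$ follow by smoothness. ∎

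## C Proof of Theorem 2

Write $T=T_t$, assume it has full row rank, and let $Y=T^+X_t$, where $T^+$ is the pseudoinverse. Thus $TY=X_t$.

**Proposition 4.** *Suppose $T\bar Z=0$, $\bar W=\widehat W(\bar Z)$ and $\omega:=\langle\nabla_Zh(\bar Z,\bar W),Y\rangle\ne0$. Then the conclusions of Theorem 2 hold on a nonempty open set of starts.*

*Proof.* Changing the sign of $X_t$ changes only the sign of $\tau^r$, so assume $\omega>0$. Choose $\eta>0$ such that $\langle\nabla_Zh,Y\rangle\in[\omega/2,2\omega]$ whenever $\|Z-\bar Z\|\le\eta$ and $\|W-\bar W\|\le\eta$.

A superscript $+$ on an iterate denotes its value after one step. Since $\nabla_Wh(\bar Z,\bar W)=0$, (A.1) gives

$$\|W^+-\bar W\|\le(1-2\mu\alpha)\|W-\bar W\|+C\alpha\|Z-\bar Z\|.$$

Hence, for some $\eta'\in(0,\eta]$, the bound $\|W-\bar W\|\le\eta$ is preserved as long as $\|Z-\bar Z\|\le\eta'$.

Put $a=\langle Y,Z\rangle$, $\tau=\tau(Z)$ and $R=\tau TZ-X_t$. Note that $a>0$ implies $TZ\ne0$. Since $R\perp TZ$ and $\tau PZ=T^+(X_t+R)$,

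$$\langle R,X_t\rangle=-\|R\|^2,\qquad \tau a=\|Y\|^2+\langle Y,T^+R\rangle.$$

Within the two balls above, consider the conditions

$$0<a\le\delta,\qquad \|R\|\le Ma.\tag{C.1}$$

We choose $M$ below, and then take $\delta$ small in terms of $M$. The constants $c,C$ depend on neither.

Under (C.1), $\tau=\Theta(1/a)$ and $\beta=\Theta(a^2)$. The eigenvalues of $2\beta\tau^2TT^T$ lie in $[c,1]$. With $G=\nabla_Zh(Z,W^+)$, the gradient used in the $Z$-step is $2\tau T^TR+G$. For small $\delta$,

$$\langle Y,2\tau T^TR+G\rangle=-2\tau\|R\|^2+\langle Y,G\rangle\in[\omega/4,2\omega].\tag{C.2}$$

Therefore

$$ca^2\le a-a^+\le Ca^2.\tag{C.3}$$

The next gain minimizes the next residual, so

$$\|R^+\|\le\|(I-2\beta\tau^2TT^T)R-\beta\tau TG\|\le(1-c)\|R\|+Ca.$$

Take $M=2C/c$, with the constants of this line. For small $\delta$, (C.3) gives $a^+>0$ and $\|R^+\|\le(1-c/2)Ma\le Ma^+$. So (C.1) is preserved. Moreover,

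$$\|Z^+-Z\|\le C(M+1)a^2\le C_M(a-a^+).$$

The total displacement of $Z$ is thus at most $C_M\delta$, which we make smaller than $\eta'/2$.

By induction, all these bounds persist from every start satisfying

$$\|Z-\bar Z\|<\eta'/2,\qquad \|W-\bar W\|<\eta,\qquad 0<a<\delta,\qquad \|R\|<Ma.$$

This set is open. It contains $(\bar Z+sY,\bar W)$ for small $s>0$, since $R=0$ there.

By (C.3), $1/a$ increases by $\Theta(1)$ per step. Hence $\tau^r=\Theta(r)$ and $TZ^r\to0$. By (C.2), $\phi^{(r)}\ge\omega^2/(16\|Y\|^2)$ for every $r\ge1$. ∎

*Proof of Theorem 2.* Let $E_{ij}$ denote a matrix unit of the appropriate size, and take $\bar Z=(I-P)E_{11}$. Then $\omega$ is an analytic function of $(T,X_t)$ on the set where $T$ has full row rank. This set is connected because $m<n$. It suffices to find one point where $\omega\ne0$.

Let $T$ consist of rows $2,\dots,m+1$ of the identity, and let $X_t=E_{11}$. Then $\bar Z=E_{11}$ and $Y=E_{21}$. The $W$-subproblem separates by rows, so the second row of $\bar W$ vanishes. Only the spatial prior contributes to the $(2,1)$ entry of $\nabla_Zh$, and

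$$\omega=\rho\,p\,(1+\epsilon)^{p/2-1}(H_s)_{11}(H_s)_{12}\ne0.\qquad∎$$

## D Proof of Theorem 3

**Proposition 5.** *Let $p=2$ and $9\le m\le n$. For almost every $(T_t,X_t,X_s)$, every stationary point of $F$ is a strict saddle or a nondegenerate minimizer. A nondegenerate minimizer with $\cos\theta=0$ has $Z=W=0$.*

*Proof.* Proposition 3 covers $\cos\theta\ne0$. We may assume that $T_t$ has full row rank and $X_t\ne0$.

Near $\cos\theta=0$, use the coordinates $s=\cot\theta$ and $V=(I-P)U+\sin\theta\,PU$. In these coordinates,

$$F=\|X_t-T_tV\|^2+h\big((I-P)V+sPV,\,W\big).$$

At $s=0$, the equations $\nabla_VF=0$ and $\nabla_WF=0$ say that

$$V=Z+T_t^+X_t,\qquad T_tZ=0,\qquad (I-P)\nabla_Zh=0,\qquad \nabla_Wh=0.\tag{D.1}$$

At such points $\partial_sF=\langle\Gamma,X_t\rangle$, where $\Gamma=(T_t^+)^T\nabla_Zh(Z,W)$.

*Case 1: $\Gamma\ne0$.* The last three equations of (D.1), together with $\Gamma\ne0$, define a semialgebraic set of $(Z,W)$ independent of $X_t$. Apply Lemma 5 to it.

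For almost every $X_t$, each stationary point of this type lies on a curve in $\{s=0\}$ along which $\nabla_VF$ and $\nabla_WF$ vanish, while $\partial_sF$ has nonzero derivative at that point. By (B.4), the point is a strict saddle.

*Case 2: $\Gamma=0$ and $Z\ne0$.* Now $P\nabla_Zh=T_t^T\Gamma=0$, so $\nabla h=0$. This gives $\mathcal LZ=0$ and $W=Z-\Lambda*Z/\mu$. Hence $(T_t,Z)$ belongs to the set $\mathcal I$ of Lemma 3.

The triples $(R_s,T_t,Z)$ that arise form a set of dimension at most $nk+mn-1$, and each determines $(T_t,X_s)$. This case therefore does not occur for almost every instance.

*Case 3: $Z=0$.* Then $W=0$ and $\nabla h=0$. In the direction $(A,B,\sigma)$ of $(V,W,s)$, the Hessian form of $F$ is

$$2\|T_tA\|^2+\nabla^2h(0,0)\big[(I-P)A+\sigma T_t^+X_t,\ B\big].\tag{D.2}$$

Here the brackets denote the quadratic form of the Hessian. It is given by

$$\tfrac12\nabla^2h(0,0)[A,B]=\langle A,\mathcal LA\rangle+\mu\|B-A+\Lambda*A/\mu\|^2,\qquad R_s=-X_s.$$

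By (B.3), this form is positive definite for $X_s=-\eta\mathbf 1$. The map $(A,\sigma)\mapsto(T_tA,\ (I-P)A+\sigma T_t^+X_t)$ is injective, so (D.2) is then positive definite too.

The determinant of (D.2) is thus a nonzero polynomial in $X_s$. For almost every $X_s$, the Hessian is invertible. ∎

*Proof of Theorem 3.* On $\mathcal K=\{F\le\bar f\}$, Lemma 1 bounds $W$, $(I-P)U$ and $\cos\theta\,PU$. The MEG term bounds $\sin\theta\,PU$. Hence $\mathcal K$ is compact modulo $\theta\mapsto\theta+2\pi$.

Take $\gamma$ so small that $\gamma\|\nabla F\|\le1$ on $\mathcal K$, and that $\gamma\nabla^2F$ has spectral norm less than one within distance one of $\mathcal K$. Each step from $\mathcal K$ then lowers $F$ by at least $\frac\gamma2\|\nabla F\|^2$, so the iterates stay in $\mathcal K$.

By periodicity, the Łojasiewicz inequality on a bounded set containing one period applies along the whole sequence. Write $y^r=(U^r,W^r,\theta^r)$ and $\Delta_r=F(y^r)-\lim_jF(y^j)$. Unless the sequence becomes constant, for large $r$ we have

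$$\|y^{r+1}-y^r\|\le\frac{2(\Delta_r-\Delta_{r+1})}{\|\nabla F(y^r)\|}\le C\big(\Delta_r^{1-\vartheta}-\Delta_{r+1}^{1-\vartheta}\big).$$

So $y^r$ converges to a stationary point in $\mathcal K$.

The iteration map is analytic, and its Jacobian $I-\gamma\nabla^2F$ is invertible on $\mathcal K$. It is therefore null-preserving. Lemma 2 applies, with $S$ the set of stationary points in $\mathcal K$. Together with Proposition 5, it shows that almost every start converges geometrically to a nondegenerate minimizer of $F$.

If $\cos\theta^\star\ne0$, the change of variables is a diffeomorphism near the limit, which gives the first alternative. Otherwise, Proposition 5 gives the second. In that case $F(y^\star)=h(0,0)$, which is impossible if $F(y^0)<h(0,0)$. ∎
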